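# Rings and Rotors: What Fragment-Biased GNNs Cannot See in Planar Molecules

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) that pass messages between atoms, bonds and rings perform well on molecules, and the Fragment-WL hierarchy orders them by expressiveness. The hierarchy does not say which molecules its strongest test, HLG-WL, still confuses. We answer this exactly for molecules built from planar ring systems whose rings are faces. This class includes all connected outerplanar graphs and all 3-connected planar graphs. Two such molecules are indistinguishable if and only if one arises from the other by flipping *rotors*, which are rotationally symmetric pieces of the kind introduced by Tutte. Consequently, ordinary message passing on atoms, bonds and rings separates all connected outerplanar graphs and all fullerenes, yet fails on a pair of molecules with 18 atoms. An augmentation of linear size removes every failure in the class.

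## 1 Introduction

Message passing on a molecular graph cannot recognize rings. Fragment-biased and topological GNNs address this by giving each ring its own representation (Bodnar et al., 2021; Wollschläger et al., 2024). To compare such models, Wollschläger et al. introduced the Fragment-WL hierarchy. Its top level, HLG-WL, runs the Weisfeiler & Leman (WL) test on the molecule together with a higher-level graph of fragments. It bounds HIMP, CIN and CIN++, and FragNet attains it.

The hierarchy is established by pairs of graphs that one test separates and another does not. This leaves open the question behind these architectures: once rings are supplied, what is still missing from the model's view of a molecule?

We show that for a large class of planar molecules the missing information is the handedness of rotationally symmetric pieces relative to their surroundings. There is no bound on the size of the molecule, its degrees or its rings.

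Our contributions are the following:

- We characterize the pairs of planar molecules that HLG-WL with rings and bonds confuses. They are exactly those related by rotor flips.
- We deduce that the test is complete on connected outerplanar graphs, on fullerenes, and on molecules with flat ring systems that have no rotation of order three or more.
- We show that four additional nodes per ring bond make the test complete on the whole class.

## 2 Background

**Notation.** Graphs carry node features, and we call their nodes *atoms* and their edges *bonds*. A *block* is a bridge or a maximal 2-connected subgraph. A *plane graph* is drawn on the sphere without crossings. Isomorphisms of plane graphs may reverse orientation.

**Weisfeiler & Leman.** A coloring is *stable* if the color of a node determines its feature and the multiset of its neighbors' colors. The WL test computes the coarsest stable coloring. It fails to distinguish two graphs exactly when their disjoint union has a stable coloring in which each color occurs equally often in both. We number the hierarchy as Wollschläger et al. do, so WL is 2-WL.

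**Fragmentations.** Throughout, the fragments of $G$ are all its bonds and a set of induced cycles, its *rings*. This is the vocabulary of CIN. The graph $\mathrm{HLG}(G)$ adds one node per fragment, whose feature is the fragment's class and size. This node is joined to the atoms of the fragment and to every other fragment that shares an atom with it. HLG-WL is the WL test on $\mathrm{HLG}(G)$.

## 3 Related work

**Fragment-biased and topological GNNs.** Wollschläger et al. (2024) prove that HLG-WL is at least as powerful as the cellular test CWL of Bodnar et al. (2021). On our class the two coincide (Lemma A.1), so our results apply to both. Eitan et al. (2025) obtain indistinguishable complexes from common covers. Their condition is sufficient, whereas ours is necessary and sufficient on the class considered.

**Complete models for planar graphs.** PlanE (Dimitrov et al., 2023) is complete on planar graphs through an architecture that follows a planar isomorphism algorithm. Bause et al. (2025) design a transformation that makes WL complete on outerplanar graphs, which include most pharmaceutical molecules. Coste et al. (2026) show that WL separates connected outerplanar graphs with a marked root. Our outerplanar result needs only the usual rings and bonds.

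**Higher-order WL.** Improving on Kiefer et al. (2019), García et al. (2026) show that 3-WL identifies all planar graphs. De Santis et al. (2027) identify embedded graphs by coloring pairs of directed edges. These tests color quadratically many objects, while the test studied here colors linearly many. Kiefer and Neuen (2022) divide the 3-WL edge colors of a 3-connected planar graph into stars, cycles and connected graphs. Lemma A.6 is an analogue that does not use pair colors.

**Rotors and flags.** Rotors go back to Brooks et al. (1940), and Tutte (1974) flipped them to construct graphs with equal Tutte polynomials. Our main result is a converse for Fragment-WL: flips produce *all* indistinguishable pairs. Lemma A.4 is the classical covering argument behind Delaney–Dress symbols (Dress, 1987). A closely related idea underlies the algorithm of Hopcroft and Tarjan (1973).

## 4 Weisfeiler & Leman Go Rotors

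We first define the molecules under study. All proofs are in Appendix A.

**Definition 4.1.** A *ring system* is a 2-connected plane graph with rings, of one of two forms.

- It is *flat* if its rings are all faces but one, the *outer face*. We require that the rings are induced cycles and that any two are disjoint or meet in a path, possibly a single atom.
- It is a *cage* if it is 3-connected and its rings are all its faces. The same two requirements then hold automatically.

**Definition 4.2.** A *planar molecule* is a connected graph whose blocks are bridges or ring systems, such that an atom shared by two ring systems lies on the outer face of both.

Every connected outerplanar graph is a planar molecule, with its induced cycles as rings. So is every 3-connected planar graph, with its faces as rings. Pyrene, coronene and norbornane are flat examples that are not outerplanar.

Next, color a planar molecule by HLG-WL.

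**Definition 4.3.** In a ring system, take a simple closed curve that crosses no bond and passes alternately through $k\ge2$ distinct atoms $a_0,\dots,a_{k-1}$ of one color and $k$ distinct rings of one color. A side $D$ of the curve that does not contain the outer face is a *rotor of order $k$* if it has a color-preserving rotation taking each $a_i$ to $a_{i+1}$.

To *flip* the rotor, replace $D$ by its mirror image. The bonds of $D$ that ended at $a_i$ now end at $a_{-i}$, with indices modulo $k$.

After a flip, the rings are the corresponding faces of the new plane graph. Other blocks stay attached to their atoms, and all colors are kept.

**Example 4.4.** Take carbon atoms $a_0,a_1,a_2$. Join each $a_i$ to $a_{i+1}$ by an inner path $a_i\text{–N–O–}a_{i+1}$ and an outer path $a_i\text{–N–C–O–}a_{i+1}$. This flat molecule has 18 atoms. Its minimal rings are three 7-rings and the inner 9-ring, which forms a rotor.

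Flipping the rotor reverses the inner paths. Before the flip every 7-cycle contains N–C–N, and afterwards none does, so the two molecules are not isomorphic. HLG-WL confuses them nonetheless.

Our main theorem states that every failure arises in this way.

**Theorem 4.5.** *HLG-WL fails to distinguish two planar molecules $G$ and $G'$ if and only if a sequence of rotor flips turns $G$ into a molecule isomorphic to $G'$.*

The difficulty is that a ring receives only the multiset of its bond colors, and not their cyclic order. The proof locates all places where this leaves a choice of how to assemble the molecule. The main tool is that the Euler characteristic of a region is a linear function of its color counts. This forces the choices to lie along disjoint cycles or along one connected skeleton, and we resolve both cases by flips.

Rotors require a great deal of symmetry, so the theorem yields simple criteria. We call $G$ *determined* if HLG-WL distinguishes it from every non-isomorphic planar molecule.

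**Corollary 4.6.** *A planar molecule is determined if each of its rotors of order at least three is mirror-symmetric, colors included. In particular, it is determined if all its ring systems are flat and none has a rotational symmetry of order at least three.*

Highly symmetric molecules can be determined as well.

**Corollary 4.7.** *Every connected outerplanar graph is determined. So is every cubic cage without node features whose rings have size at most six, and hence every fullerene.*

For comparison, WL separates no two fullerenes of the same size. FragNet with injective aggregators and enough layers attains HLG-WL (Wollschläger et al., 2024). Both corollaries therefore apply to FragNet with rings and bonds as fragments.

## 5 A Complete Augmentation

To see a flip, a model must keep the two ends and the two sides of a bond apart. A *flag* of a ring system is an incident triple of an atom, a bond and a face, where the outer face is allowed. Each ring bond lies in four flags.

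**Definition 5.1.** Add to $\mathrm{HLG}(G)$ one node per flag, with a new feature. Join it to its atom, its bond and, if its face is a ring, that ring. Also join it to the three flags of its ring system that differ from it in one entry, and label these edges by the entry. *Flag-WL* is the WL test on this edge-labeled graph.

**Theorem 5.2.** *Flag-WL distinguishes any two non-isomorphic planar molecules.*

For a single cage this is the classical argument credited in Section 3. The extension to molecules uses Lemmas A.2 and A.3.

## 6 Limitations

The positive results need bonds as fragments. The default rings-paths fragmentation of FragNet omits ring bonds and may confuse further pairs. Closed ring systems that are not 3-connected, such as adamantane with its four rings, are not covered.

The condition on shared atoms in Definition 4.2 cannot be dropped. In [5.5.5.5]fenestrane, four 5-rings surround a central atom. In 7,7′-spirobinorbornane, two norbornanes share their one-atom bridge. In both, color the atoms by degree, the bonds by their ends, and all rings alike. Lemma A.1 shows that HLG-WL confuses the two, although only the second has a cut vertex.

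## 7 Conclusion

On planar molecules, message passing between atoms, bonds and rings recovers the graph up to rotor flips. This gives the top level of the Fragment-WL hierarchy an exact structural meaning and shows that existing architectures are already complete on large molecular classes. It remains open which operations characterize the lower levels of the hierarchy, and which are needed when rings are not faces.

## A Proofs

We first reduce from molecules to single ring systems. We then prove the flip theorem for a larger class of colored plane graphs that admits an induction. The results of the main text follow in Section A.6.

### A.1 From molecules to ring systems

**Lemma A.1.** *Suppose rings are induced cycles and any two are disjoint or meet in a path. A coloring is stable on $\mathrm{HLG}(G)$ if and only if it is stable on the graph of atom–bond and bond–ring containments. This also holds for disjoint unions.*

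*Proof.* Stability for a relation means that its matrix and the transpose preserve the vectors that are constant on color classes. This property is closed under products and linear combinations.

Let $B_1$, $B_2$ and $N$ be the atom–bond, bond–ring and atom–ring containment matrices. Since rings are induced, the matrix recording whether a bond meets a ring is $B_1^TN-B_2$. Stability on $\mathrm{HLG}(G)$ therefore gives stability for $B_2$.

Conversely, $N=B_1B_2/2$. Atom adjacency is $B_1B_1^T$ minus the degree matrix, and bond adjacency is $B_1^TB_1-2I$. A path has one more atom than bonds, so ring adjacency is $N^TN-B_2^TB_2$. ∎

Fix a stable coloring on the union of the augmented graphs of two planar molecules $G,G'$. Call two blocks *alike* if they share a bond color.

**Lemma A.2.** *Alike blocks have the same numbers of atoms, bonds and rings of each color, and the coloring restricted to their disjoint union is stable. The color of an atom determines how many blocks of each likeness class contain it.*

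*Proof.* Bridges are the bonds in no ring, and for them the claims are immediate. The bonds and rings of a ring system form a component of the bond–ring containment graph. Components of a stably colored graph that share a color have proportional color counts. So likeness is an equivalence relation.

Fix one class of ring systems, and consider only its blocks and their bonds. A bond is outer exactly if it lies in only one ring. By Definition 4.2, the number $b(v)$ of blocks through one of their atoms $v$ is half the number of outer bonds at $v$, or $1$ if there are none. Thus the color of $v$ determines $b(v)$.

Within a block, the outer atoms of a given color can be counted from the ends of outer bonds. The other atoms can be counted from bond ends by dividing by their degree. So atom counts are proportional too, and Euler's formula forces the factor to be $1$.

For stability, only atoms with $b(v)\ge2$ need checking. If there are any, their incidence forest with the blocks has a leaf, which must be a block. By the equality of counts, every block then has exactly one such atom, always of the same color. Its bonds in the block are all bonds of the block with an end of that color, and their counts are fixed. ∎

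**Lemma A.3.** *Suppose $G$ and $G'$ share a color. If every block of $G$ can be flipped into a color-preserving copy of each alike block of $G'$, then $G$ can be flipped into a copy of $G'$. If the blocks need no flips, then $G\cong G'$.*

*Proof.* Consider the incidence trees of atoms and blocks, with blocks colored by likeness class. This coloring is stable by Lemma A.2. Each tree has a unique center, since its leaves are atoms.

Remove all leaves in rounds. By induction, the color of a node determines the round in which it disappears. Hence the centers have the same color, and the parent of a node is its only neighbor of that color.

Now build an isomorphism outward from the centers. At an atom, match the child blocks by class. At a block, perform the flips and take any color-preserving isomorphism onto its partner. It necessarily maps the parent atom to the parent atom. ∎

### A.2 Patterns: definitions and lemmas

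Let $Q$ be a connected simple bipartite plane graph with black and white nodes and minimum degree at least two. A *flag* is a side of an edge. We view it as the triangle spanned by the edge and the center of the adjacent face.

For a flag $x$, let $\sigma x$ be the other side of its edge. Let $\tau_bx$ and $\tau_wx$ be its neighbors along its face, at the black and the white end. When flags are colored, the *load* of a node is the multiset of colors on its edges.

A *pattern* is such a graph with a flag coloring in which the color of $x$ determines

- **(P1)** the colors of $\tau_bx$ and $\tau_wx$, and the length of the face of $x$;
- **(P2)** the loads of the black and the white end of $x$.

Two patterns are *compatible* if they share a color and (P1) and (P2) hold on their disjoint union. From now on $Q,Q'$ are compatible, possibly equal, and the following notions refer to both at once. Isomorphisms preserve the bipartition and the flag colors.

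A *class* is the set of black nodes, or of white nodes, with a given load. A *pair* is the nonempty subgraph formed by the edges between two classes. It is biregular, and the color of a flag determines its pair.

A pair is *thick* if both its degrees are at least two. It is *ambiguous* if, on its edges, the color of $x$ does not determine that of $\sigma x$. Ambiguous pairs are thick, because at a node with only one edge of the pair, the load reveals the two colors on that edge.

**Lemma A.4.** *Let $X,X'$ be spheres or closed discs glued from colored flags. Suppose the color of a flag determines, for each of its three sides, whether that side is glued and to which color. Suppose it also determines the number of flags around each of its interior corners. Then for any equally colored $x\in X$ and $x'\in X'$, some isomorphism $X\to X'$ maps $x$ to $x'$.*

*Proof.* Take one triangle for each pair $(y,y')$ of equally colored flags, and glue simultaneously in both coordinates. Let $Y$ be the component of $(x,x')$. Around any corner, the two coordinates close up at the same time or reach the boundary at the same time. So both projections from $Y$ are coverings. As $X$ and $X'$ are simply connected, both are isomorphisms. ∎

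Let $R$ be the subgraph induced by a union of classes. Its *regions* are the components of the sphere minus $R$. For a region $D$, let $\chi(D)$ be the number of nodes minus edges plus faces of the pattern inside $D$. By Euler's formula, $\chi(D)$ is two minus the number of components of $R$ that touch $D$. In particular, $D$ is a disc exactly if $\chi(D)=1$.

**Lemma A.5.** *Two regions that share a color have proportional color counts, and $\chi$ scales by the same factor. Hence if one is a disc, so is the other, and their counts agree. Also, $Q$ and $Q'$ have equal color counts.*

*Proof.* Suppose colors $\alpha,\beta$ occur together on a face, or at a node outside $R$. A region contains all or none of the flags of such a face or node. By (P1) and (P2), the ratio of $\alpha$-flags to $\beta$-flags is therefore the same in every region containing either.

Since $R$ is induced, every edge outside $R$ has an end outside $R$. So any two flags of a region are linked by such steps, which proves proportionality.

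Moreover, $\chi(D)$ is a sum over the flags of $D$ of a function of their color. A flag contributes $1/(2\deg u)$ for each end $u\notin R$. It contributes $-1/2$ if its edge is outside $R$, and it contributes the reciprocal of its face length. The claim on discs follows because $\chi\le1$ when $R\neq\emptyset$. The last claim is the case $R=\emptyset$. ∎

Regions that share a color are of the same *kind*. A *wedge* is the angle between two consecutive edges of $R$ at a node.

Let $R$ be a thick pair. By (P2), each kind $\theta$ occupies the same positive fraction $s_\theta$ of the wedges at every node of $R$. We call $R$ a *belt* if both its degrees are two and it has two kinds. Otherwise we call it *central*.

**Lemma A.6.** *Let $R$ be a thick pair. If some kind has only one region in $Q$, or if $R$ is disconnected in $Q$, then $R$ is a belt. The same holds for $Q'$.*

*Proof.* A region that is alone in its kind touches every node of $R$. Then $R$ is outerplanar, so one of its degrees is two. If the other were at least three, $R$ would be the subdivision of a loopless multigraph of minimum degree at least three. Such a multigraph contains three internally disjoint paths with common ends. So $R$ would contain a subdivided $K_{2,3}$, which is not outerplanar. Thus $R$ consists of cycles. The given region lies on only one side of each, so there are two kinds.

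Now let $R$ be disconnected. A component $K$ with $v$ nodes and $e$ edges touches $2-v+e$ regions. The number $v$ is proportional to $e$. By Lemma A.5, so is the number of disc regions touching $K$. Hence $K$ touches $2-\lambda e$ non-disc regions, where $\lambda$ does not depend on $K$.

The incidence graph of components and non-disc regions is a tree in which every region has degree at least two. So some component is a leaf, which gives $\lambda>0$. Then every component is a leaf, and there is exactly one non-disc region. By Lemma A.5 it is alone in its kind. ∎

An *anchor* is a node or face of $Q$ that contains all flags of some color. An anchor node is alone in its class, so it lies on no thick pair, as $Q$ is simple. For any thick pair, the region containing the anchor is alone in its kind. Hence *in an anchored pattern every thick pair is a belt*. The anchor's region touches all cycles of the belt, so the regions of the other kind are discs.

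### A.3 Belts and rotors

A cyclic sequence of flags is *round* if its colors read $\alpha,\beta,\alpha,\beta,\dots$, where $\alpha=\beta$ is allowed.

A *balanced disc* is a region $D$ of a pair that is bounded by a cycle, such that all black boundary nodes carry the same multiset of colors inside $D$, and so do all white ones. The inner side of its boundary is round. Indeed, the two boundary flags at each black node have the same multiset of colors, as do those at each white node, and counting shows that the two multisets agree.

To *flip* $D$, reglue it by a reflection of its boundary through a node. No load changes. No parallel edges arise, since no chord of the boundary runs through $D$. The result is a pattern compatible with $Q$.

Let $\widehat D$ be the closure of $D$ with its exterior replaced by a single face. Color each flag of this face with a fresh copy of the color on the other side of its edge. Then $\widehat D$ is a pattern anchored at the new face.

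Now let $R$ be a belt. Every node of $R$ has one wedge of each kind, and its load determines the colors in each wedge. So both sides of each cycle are round, and disc regions are balanced. An innermost cycle shows that some kind $\theta$ consists of discs. In the anchored case we choose the kind that avoids the anchor.

Let $Q^\circ$ arise by replacing every $\theta$-region with a single face, colored by fresh copies as above. Then $Q^\circ$ and $Q'^\circ$ are compatible patterns. So are $\widehat D$ and $\widehat{D'}$ for any two $\theta$-regions $D,D'$. In both cases $R$ is now unambiguous, and no other pair has become ambiguous. Every pair other than $R$ lies entirely inside or entirely outside the $\theta$-regions, because one of its classes avoids $R$.

**Lemma A.7.** *In an anchored pattern, every thick pair is a single cycle, and its rotation by two steps extends to an orientation-preserving automorphism. Consequently, every balanced disc of any pattern has a color-preserving rotation by two boundary steps.*

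*Proof.* Take $Q'=Q$ and use induction on the number of ambiguous pairs.

Suppose there are none, and take a cycle of a thick pair. Its sides are round, so Lemma A.4 gives an automorphism that rotates it by two steps. This automorphism is nontrivial, preserves orientation and fixes the anchor. By Brouwer's theorem, it also fixes a point in the closed disc that the cycle bounds away from the anchor.

The orientation-preserving automorphisms act faithfully by rotating the flags at the anchor, so they form a cyclic group. By Kerékjártó's theorem, a periodic orientation-preserving homeomorphism of the sphere is conjugate to a rotation (Constantin and Kolev, 1994). Hence all nontrivial elements of the group have the same two fixed points. Different cycles of the pair bound disjoint discs, so there is only one cycle.

Now suppose some pair $R$ is ambiguous. Induction applied to $Q^\circ$ shows that $R$ is a single cycle, bounding a disc $D$. Every thick pair of $Q$ is a thick pair of $Q^\circ$ or of $\widehat D$. By induction it is a single cycle, and its rotation extends to that part. This automorphism rotates $R$ by an even number of steps. By induction the other part has an automorphism with the same effect on $R$, and the two glue together.

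For the last claim, apply the first to $\widehat D$ and its boundary cycle. ∎

### A.4 Central pairs

Let $R$ be a connected thick pair with degrees $p,q$ and $m$ edges. Its regions are discs, and those of kind $\theta$ have a common boundary length $2\ell_\theta\ge4$. Euler's formula gives

$$\frac1p+\frac1q+\sum_\theta\frac{s_\theta}{\ell_\theta}=1+\frac2m>1. \tag{1}$$

Both $ps_\theta$ and $qs_\theta$ are integers. Two consequences follow directly.

- **(E1)** Let $p,q\ge3$. Then either there is one kind, with $\ell=2$, or $p=q=3$ and there are two or three kinds. With two kinds, the fractions are $2/3$ and $1/3$, and their respective parameters satisfy $\ell=2$ or $(\ell,\ell')=(3,2)$.
- **(E2)** Let $p=2$ and $q\ge3$, and let there be one kind, with $\ell\ge3$. Then $q,\ell\le5$, and one of them is $3$.

We call a face of length four a *diamond*.

**Lemma A.8.** *Let $U,U'$ be compatible patterns that both satisfy the following.*

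1. *All pairs are thick and connected, and all contain one class $\Phi$.*
2. *Every 4-cycle bounds a face. On every diamond, flags of the same pair have the same color.*
3. *No node of degree two lies on two diamonds.*

*Then $U$ becomes isomorphic to $U'$ after exchanging the two colors on some round faces that are bounded by cycles.*

*Proof.* Put $n=|\Phi|$. We have $n\ge3$, since otherwise $U=K_{2,m}$ for some $m$, which violates condition 3.

**Step 1: we may assume that no node of degree two lies on a diamond.** Suppose $a$ is such a node, in class $A$. We may assume $A\ne\Phi$: with one pair the names can be exchanged, and with several pairs the nodes of $\Phi$ have degree at least four.

Every node of $A$ lies on one diamond and one longer face. Collapse each of these diamonds by identifying $a$ with the opposite node $a'$ and discarding the diamond's four flags. As a graph, this deletes $a$. If $a'\in A$, it deletes only one of $a,a'$.

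All other faces keep their colors, and loads change uniformly in each class. So we obtain smaller compatible patterns. The three conditions persist:

- If $a'\notin A$, one pair disappears and the others remain as graphs. If $a'\in A$, the degree of $\Phi$ in this pair is halved. It was at least four, since otherwise the connected pair would be a 4-cycle and $n=2$.
- Every surviving 4-cycle bounds an unchanged diamond.
- Every merged node and every node of $\Phi$ lies on a longer face. Other nodes are unaffected.

The collapse can be undone from the colors. The former wedges of $A$ in the longer faces are recognized by their colors, and each is pulled off as a node of degree two. By condition 2, the restored diamond has only one possible coloring. Undoing the collapse commutes with exchanges on round faces, and a face bounded by a cycle remains so. Induction on the number of nodes completes this step.

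**Step 2: one pair.** Let its degrees be $p\le q$. Consider a kind of face with $t$ colors and length $2\ell$, which has $w$ wedges at each node of one class and $w'$ at each node of the other. By (P1), its $t$ colors are equally frequent on each face. By (P2), they are equally frequent at each node. Hence

$$t\mid 2\gcd(w,w',\ell). \tag{2}$$

If $t\le2$, the face is round unless it reads $\alpha,\alpha,\beta,\beta,\dots$. In that exception $\ell$ is even. Moreover, each node of one class has equally many wedges $\alpha\alpha$ and $\beta\beta$, so its number of wedges of this kind is even.

If $p\ge3$, all faces are round. Indeed, by (E1), each kind consists of diamonds, which have one color, or has $w=w'=1$, or has $w=w'=2$ and $\ell=3$.

If $p=2$, then all $\ell\ge3$ by Step 1, and $q\le5$ by (1). With two kinds, either $q=2$, or $q=4$ and $(\ell,\ell')\in\{(3,3),(3,4),(3,5)\}$. With one kind, either $q=2$ or (E2) applies. By (2), a face that is not round can occur in only three situations:

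- **(a)** There is one kind, $t=2$, and the nodes of a class of degree two have wedges $\alpha\alpha$ and $\beta\beta$.
- **(b)** There is one kind, $q=2$ and $t=4$.
- **(c)** There are two kinds, $q=4$ and $(\ell,\ell')=(3,4)$. The hexagons are round. At each node of degree four, the two octagon wedges are opposite and read $\gamma\gamma$ and $\delta\delta$.

In (a), every edge has $\alpha$ on one side and $\beta$ on the other. In (b), every node carries each of the four colors once. The colors of $x,\tau_bx,\tau_wx$ are distinct, since otherwise $t\le2$, and $\sigma x$ has the fourth. So in both situations the pair is unambiguous, and Lemma A.4 gives $U\cong U'$.

In (c), recolor each hexagon flag with a fresh copy of the color on the other side of its edge. The new colors alternate around every hexagon. Lemma A.4 gives an isomorphism that preserves the octagon colors.

If all faces are round, recolor each flag $x$ by the kinds of $x$ and $\sigma x$, in this order. The new color determines the new colors of the three neighboring flags. This is trivial for one kind. For $p=2$ with two kinds, every edge has both kinds. For $p=q=3$, the kinds of two wedges at a node determine the third. Lemma A.4 gives an isomorphism that preserves kinds.

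In these last two cases, the original colors on each round face are either matched or exchanged, as required.

It remains to see that these round faces are bounded by cycles. Lemma A.4, applied to the new colors, gives an automorphism advancing the boundary walk by two steps. Suppose a node $u$ occurs at distinct positions $i$ and $j$. Their cyclic distance is at least four, because $U$ is simple with minimum degree at least two. The image of $u$ occurs at $i+2$ and $j+2$, which interlace $i$ and $j$. By planarity this image is $u$. So $u$ occurs at distance two from itself, a contradiction.

**Step 3: several pairs.** Let $R_i$ join $A_i$ to $\Phi$, with degree $p_i$ at $A_i$ and $q_i$ at $\Phi$. By Lemma A.5, the nodes of $A_2$ lie in the regions of $R_1$ of a single kind $\theta$, equally many in each. We view each such region as a polygon whose $\ell$ corners are its wedges at $\Phi$.

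If $p_2=2$, Step 1 and condition 2 show that no node of $A_2$ lies on a 4-cycle. These nodes then form distinct non-crossing diagonals, so a region contains at most $\ell-3$ of them.

*Case 1: some $p_i\ge3$.* Among these pairs, let $R_1$ have the largest $q_1$. Condition 2 gives $\ell\ge3$. Each node of $\Phi$ has at least two $\theta$-wedges. Otherwise the connected graph $R_2$ would use a single $\theta$-region, which would be alone in its kind, contradicting Lemma A.6.

Let $w$ be the number of $\theta$-wedges at a node of $A_1$. By (E1) and (E2), there are two possibilities:

- $q_1=2$, there is one kind, $\ell\le5$, and $3\in\{w,\ell\}$;
- $p_1=q_1=3$, $w=2$, $\ell=3$, and the other kind consists of diamonds.

In both, nodes of $\Phi$ have exactly two $\theta$-wedges. So there are $2n/\ell$ such regions. If each contains $h$ nodes of $A_2$, then

$$hp_2=q_2\ell/2\ge\ell .$$

This excludes $p_2=2$, since $2(\ell-3)<\ell$. If $\ell=3$, planarity gives $h=1$ and $p_2=3$. If $\ell\ge4$, then $q_2\le q_1=2$, so again $h=1$ and $p_2=\ell$. Thus every $\theta$-region contains one node, which cuts it into diamonds, and there is no further pair.

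By (P2), a given coloring of these diamonds makes up the same fraction of them at every node. A node of $A_1$, $A_2$ or $\Phi$ lies on $w$, $\ell$ or $4$ of them, respectively. Since $\gcd(w,\ell,4)=1$, they are all colored alike.

The recoloring by kinds from Step 2 gives a kind-preserving isomorphism between the two copies of $R_1$. It extends to an isomorphism $U\to U'$.

*Case 2: all $p_i=2$.* We show that this is impossible. Suppressing the nodes outside $\Phi$ gives a simple plane graph that is regular of degree $\sum_i q_i\le5$. So there are two pairs, and we may assume $q_2=2$ and $q_1\in\{2,3\}$.

If $q_1=3$, then $R_1$ has one kind and $\ell\le5$. Its $3n/\ell$ regions share $n$ diagonals equally. Hence $\ell/3$ is an integer that is at most $\ell-3$, which is impossible.

If $q_1=2$, the graph is the edge-disjoint union of two Hamilton cycles, and $n\ge5$. Being simple, plane and 4-regular, it has a triangular face. Two sides of this face belong to one cycle, say the first, and the third side belongs to the second.

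By (P1) and (P2), every node is the apex of such a triangle. Numbering the nodes along the first cycle, the second therefore consists of the chords $\{i-1,i+1\}$. Consecutive chords must lie on opposite sides of the first cycle, so $n$ is even. Then the chords form a disconnected graph, a contradiction. ∎

### A.5 The flip theorem for patterns

Call $Q,Q'$ *polyhedral* if two conditions hold. First, both ends of every edge in an ambiguous pair have degree at least three. Second, every 4-cycle of such edges bounds a face on which flags of the same pair have the same color.

**Theorem A.9.** *Let $Q,Q'$ be compatible patterns that are anchored or polyhedral. Then flips of balanced discs turn $Q$ into a pattern isomorphic to $Q'$. In the anchored case, the discs can be chosen to avoid the anchor.*

*Proof.* We use induction on the number of ambiguous pairs. If there are none, Lemma A.4 applies.

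*Suppose some belt is ambiguous.* Form $Q^\circ,Q'^\circ$ as in Section A.3. They inherit the hypothesis. An anchor survives, and so does each face bounded by a surviving 4-cycle of ambiguous edges. A node that lost edges keeps its two belt edges in addition to any ambiguous ones.

By induction, flips turn $Q^\circ$ into $Q'^\circ$. Each of them is also a flip in $Q$. Indeed, restoring the deleted interiors adds no edge to a surviving pair. At a node, it replaces the two fresh flags by a fixed multiset of colors, so balanced discs remain balanced.

After these flips, we have an isomorphism outside the deleted discs. It matches each such disc $D$ with a disc $D'$ of $Q'$. Apply the induction hypothesis to the anchored patterns $\widehat D,\widehat{D'}$. Flips inside $D$ make it isomorphic to $D'$.

On the boundary of $D$, the inner and outer isomorphisms differ by a symmetry of the cycle that preserves the bipartition. Such a symmetry is a product of at most two reflections through nodes. So at most two flips of $D$ make the isomorphisms agree.

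*Suppose all ambiguous pairs are central.* Then we are in the polyhedral case, and these pairs are connected by Lemma A.6. Any two of them share a class. Otherwise one would lie in a single region of the other, and that region would be alone in its kind. Pairwise intersecting edges of a bipartite graph have a common end, so all these pairs share one class $\Phi$.

Let $U$ and $U'$ be their unions in $Q$ and $Q'$. These are connected subgraphs induced by unions of classes. Turning through a wedge of $U$ crosses only unambiguous edges, so the first color determines the whole color sequence of the wedge. Together with Lemma A.5, this shows that $U,U'$ with the inherited colors are compatible patterns.

The graph $U$ is not a 4-cycle. If it were, one side would be a face of $Q$. The other side has the same kind and would be a face too, contradicting the degree condition. It follows that every diamond of $U$ is a face of $Q$. The same holds for $U'$, and the polyhedral conditions give the hypotheses of Lemma A.8.

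A round face of $U$ that is bounded by a cycle is a balanced disc of $Q$. Its boundary lies in one pair, and the boundary colors determine the contents of its wedges. Flipping it exchanges its two boundary colors. So after flips, Lemma A.8 gives an isomorphism $U\to U'$.

Finally, cut along $U$ and $U'$. Each region becomes a closed disc with no ambiguous interior edge. Lemma A.4 extends the isomorphism over each disc. ∎

### A.6 Proofs of the main results

The *radial graph* of a ring system has its atoms as black nodes and its faces as white nodes, joined when incident. It is simple because the ring system is 2-connected. Its faces are quadrilaterals, one for each bond, and its flags are those of Section 5.

Given a stable coloring, assign a new color to the outer face, and color each flag by the colors of its atom, bond and face. By Lemma A.2, alike ring systems yield compatible patterns.

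A flat system is anchored at its outer face. Cages are polyhedral: their radial graphs have minimum degree at least three, and two faces that share two atoms share the bond between them.

**Proof of Theorem 4.5.** Consider a rotor. Because of its rotation, all its boundary atoms have the same multiset of bond colors inside it, and so do all the rings crossed by its boundary. A flip therefore preserves the color counts and the colors incident with every atom, bond and ring. By Lemma A.1, molecules related by flips are indistinguishable.

Conversely, let $G,G'$ be indistinguishable, and take their joint WL coloring. By Theorem A.9, flips of balanced discs turn each ring system of $G$ into any alike ring system of $G'$. By Lemma A.7, these discs are rotors in the sense of Definition 4.3. Their rotations also show that all reflections give isomorphic results. Lemma A.3 completes the proof. ∎

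**Proof of Corollary 4.6.** The two rings crossed by a rotor of order two both contain $a_0$ and $a_1$, so they share a path between these atoms. One side of the curve consists of this path alone and is mirror-symmetric. Under the hypothesis, every flip thus yields an isomorphic colored ring system. Hence alike ring systems are isomorphic, and Lemma A.3 applies.

In a flat system, the boundary of a rotor of order $k$ is a cycle of length $2k$ in a thick pair. By Lemma A.7, the whole ring system has a rotation of order $k$. This gives the second claim. ∎

**Proof of Corollary 4.7.** In an outerplanar ring system, every atom lies on the outer face, so a rotor has no interior atom. A rotor of order $k\ge3$ then consists of a rotation-invariant set of non-crossing bonds among the $a_i$. This is a $k$-cycle with equally colored bonds, which is mirror-symmetric.

For a cubic cage, we show that every flip yields an isomorphic uncolored plane graph. Order two was treated above, so let $k\ge3$. On one side of the curve, every $a_i$ has a single bond. Move the curve so that it cuts these $k$ bonds instead. Each crossed ring then has $j\ge1$ atoms inside and $j'\ge1$ atoms outside, with $j+j'\le6$.

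A side with at most two atoms per ring is a single atom or a $k$-cycle, and is mirror-symmetric. If $j\ge4$, this applies to the outside.

For $j\le3$, we show by induction on its size that the inside is mirror-symmetric. Only $j=3$ remains. Consecutive crossed rings share only their cut bond. Other crossed rings cannot meet inside, since such a contact would cross its rotated copy. So their inner atoms form a $2k$-cycle, and a bond leads inward from every second atom.

The $k$ rings between these inward bonds are distinct, by the same crossing argument. Cut the inward bonds. Each of these rings has three atoms outside the new curve, and hence at most three inside. By induction the new inside has a reflection, and it extends over the $2k$-cycle.

Thus one side is always mirror-symmetric, and Theorem 4.5 gives the claim. ∎

**Proof of Theorem 5.2.** Suppose Flag-WL does not distinguish $G$ and $G'$. Its joint stable coloring restricts to a stable coloring of their HLG graphs, so Lemma A.2 applies. Alike ring systems share a bond color and hence a flag color.

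The color of a flag determines the colors of its three neighboring flags and whether its face is outer. By Lemma A.2, it also determines the number of flags of the ring system around its atom, bond and face. Lemma A.4 shows that alike ring systems are isomorphic with their colors. Lemma A.3 gives $G\cong G'$. ∎
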